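# Dark States, Transcendence Degree, and the Value of Quantum Memory in Uncoupled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a conjugation game, Alice receives physical copies of Bob's pure strategy and must converge to its transpose. Vlatakis-Gkaragkounis and Xiong showed that $L$ classical memory states suffice for any $L$ targets, from every initial state, and that no finite memory suffices for all targets. Neither result distinguishes classical from quantum memory. We ask how many bits a qubit of memory can replace.

First, for almost every family of $L$ targets in a fixed dimension $d\ge3$, a classical memory needs $\log_2L-O(1)$ bits, whereas $\frac12\log_2L+O(1)$ qubits suffice. The factor $\frac12$ is optimal if ancillas are counted or if the learner converges to a pure state, and no learner at all can beat $\frac13$.

Second, every family of $L$ qubit targets that does not lie on a circle needs $\log_2L-O(1)$ bits, or $\frac12\log_2L-O(1)$ qubits. An explicit grid attains the quantum bound, so for qubit targets the largest possible saving is exactly a factor of two.

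For qutrit targets there is no such limit: one qubit of memory solves a family that no finite classical memory solves.

## 1 Introduction

An uncoupled player knows her own payoff and nobody else's [2]. Whatever she learns about the other players must come from watching them, and must be kept in her state. The size of that state is therefore a basic measure of the difficulty of reaching equilibrium.

**Conjugation games.** Vlatakis-Gkaragkounis and Xiong [1] studied players who observe each other through physical copies of quantum strategies. In their games, Bob's dominant strategy is a pure *target* $\psi$, and Alice's best response is $\bar\psi$. They proved that a memoryless Alice fails on four qubit targets, and that any finite-memory Alice fails on the whole Bloch sphere. For $L$ targets, they gave a guess-and-test rule that converges from every initial state using $L$ classical labels.

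**Responding without identifying.** That rule first finds out which game is being played. Identification needs $L$ perfectly distinguishable register states, so quantum memory cannot make it cheaper. Equilibrium, however, only asks Alice to *respond* correctly. A quantum memory might hold her at the right response while being far too small to name the target.

> **Question:** Can a quantum memory reach Nash equilibrium in a family of conjugation games with fewer qubits than a classical memory needs bits? If so, what is the exchange rate?

### 1.1 Our contributions

As in [1, Theorem 5.3], Alice receives one copy per round and must converge exactly from every initial state. Table 1 gives the memory dimension that she needs.

| Family of targets | Classical memory | Quantum memory | Result |
|---|---|---|---|
| An explicit surface in $\mathbb C^3$ | no finite memory suffices | $2$ | Theorem 3.3 |
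| Almost every $L$ targets in $\mathbb C^d$, $d\ge3$ | $\Theta(L)$ | $\Theta(\sqrt L)$ (∗) | Theorem 4.1 |
| Any $L$ qubit targets not on a circle | $\Theta(L)$ | $\Omega(\sqrt L)$ | Theorem 5.1 |
| An explicit grid of $L$ qubit targets | $\Theta(L)$ | $\Theta(\sqrt L)$ | Theorem 5.1 |

*Table 1. Memory dimension, for fixed $d$. (∗) The lower bound holds if the ancilla is counted or if the register converges to a pure state. Without either condition we prove $\Omega(L^{1/3})$.*

**Typical families need half as many qubits as bits.** For $d\ge3$, memory dimension $2\sqrt{(d-1)L}+d$ and one ancilla qubit suffice for almost every family. The targets need no structure. We interpolate conjugation on them by polynomials and write the evaluation of these polynomials as a linear system with $O(\sqrt L)$ unknowns. The unknowns are the amplitudes of Alice's memory, and one repeated measurement drives her to the solution.

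The lower bound rests on the fact that a Kraus operator depends on $\psi$ but not on $\bar\psi$. The conjugates of all the targets must therefore be encoded in the entries of a few Kraus operators.

**For qubit targets, a factor of two is the limit.** The construction above gives no saving for $d=2$, and we need a different mechanism. Alice lets Bob's copies dephase her memory in such a way that exactly one pair of basis states stays coherent. With $2n$ basis states she handles $n^2$ targets.

No learner does better by more than a constant factor on any family that is not contained in a circle. This lower bound uses a recent linear bound on the length of matrix algebras [20]. With Shitov's published bound [19] in its place, the same proof gives $\Omega(\sqrt{L/\log L})$.

**Guess-and-test is optimal among classical memories.** In both settings, each classical label accounts for only a bounded number of targets on average. This holds even though Alice may process her strategy register coherently.

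### 1.2 Further related work, organization, and AI disclosure

**Further related work.** The closest work is [1]. It has no memory lower bound that grows with $L$ and no learner that uses quantum memory. We reuse its Stinespring overlap argument in Lemma 3.1.

Finite-memory inference goes back to Hellman and Cover [3]. Quantum memory advantages are known for automata and agents with *classical* inputs [4, 5, 6]. With quantum inputs, Blume-Kohout, Croke, and Zwolak [7] use a small quantum memory to discriminate pure states, which is an identification task. Exact conjugation of finite sets is studied in [10]. Quantum-to-quantum Bernoulli factories [8, 9] produce exactly the rational functions of an input amplitude, but they are initialized and postselected.

Several of our tools are borrowed:

- Lemma 2.2 is standard structure theory of channels [11].
- Lemma 2.3 adapts dissipative state preparation [12].
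- The square-root evaluation scheme follows the idea of Paterson and Stockmeyer [13], and encoding a computation as a linear system follows Valiant [14].
- Transcendence-degree lower bounds go back to Motzkin and Belaga [15, Ch. 5].
- The grid uses decoherence-free subspaces [16] and was suggested by Lenz's unit-distance configuration [17].

**Organization.** Section 2 defines the model. Section 3 gives the qutrit example and a counting lemma for classical memories. Section 4 treats typical families, Section 5 treats qubit targets, and Section 6 lists what remains open.

**Disclosure of AI use.** This paper, including its proofs, was produced by an AI system.

## 2 Preliminaries

**Games and learners.** The conjugation game with target $\psi\in\mathbb C^d$ has payoffs $u_A=\operatorname{Tr}[\rho\sigma^\top]$ and $u_B=\operatorname{Tr}[P_\psi\sigma]$, where $P_\psi$ projects onto $\mathbb C\psi$. Its unique Nash equilibrium is $(P_{\bar\psi},P_\psi)$. Bob prepares $P_\psi$ in every round. Targets are taken up to scalars, and their coordinates are indexed from $0$.

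Alice's register is $H=\mathbb C^M\otimes\mathbb C^d$, memory followed by strategy, and $D=Md$. A *learner* is a channel $\Phi:\mathcal L(H\otimes\mathbb C^d)\to\mathcal L(H)$ with Kraus operators $K_1,\dots,K_r$. Put
$$F_\psi(\omega)=\Phi(\omega\otimes P_\psi),\qquad K_a(\psi)x=K_a(x\otimes\psi).$$
The matrices $K_a(\psi)$ are linear in $\psi$. For unit $\psi$, they are Kraus operators of $F_\psi$.

**Definition 2.1.** A learner *solves* a family $\mathcal S$ if, for every $\psi\in\mathcal S$ and every state $\omega$, the strategy marginal of $F_\psi^t(\omega)$ converges to $P_{\bar\psi}$. We also use the following terms.

- It *settles* if, in addition, $F_\psi^t(\omega)$ always converges to a pure state.
- It has *classical memory* if its Kraus operators can be chosen of the form $|m'\rangle\langle m|\otimes K$, with $K:\mathbb C^d\otimes\mathbb C^d\to\mathbb C^d$.
- It uses an *ancilla of dimension $\alpha$* if it applies a unitary to $H$, Bob's copy, and a fresh pure $\alpha$-dimensional system, and then discards the last two. In this case we may take $r=\alpha d$.

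We write $M_{\rm q}(\mathcal S)$ for the least $M$ of a learner that solves $\mathcal S$, and $M_{\rm cl}(\mathcal S)$ for the least $M$ with classical memory.

The rule of [1, Theorem 5.3] settles and shows that $M_{\rm cl}(\mathcal S)\le|\mathcal S|$.

**Invariant subspaces.** Fix $\psi$ and regard $H$ as a module over the algebra generated by the $K_a(\psi)$. Its submodules are the *invariant* subspaces. For a word $u$ in the indices $a$, let $K_u(\psi)$ be the corresponding product.

The support of a stationary state of $F_\psi$ is invariant. Conversely, Cesàro averaging gives a stationary state inside every nonzero invariant subspace. Hence each minimal nonzero invariant subspace is the support of a stationary state. Let $R_\psi$ be the sum of these minimal subspaces.

**Lemma 2.2 (The recurrent subspace).**

1. *For every state $\omega$, the weight of $F^t_\psi(\omega)$ outside $R_\psi$ tends to zero.*
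2. *If the learner solves $\{\psi\}$, then $R_\psi\subseteq\mathbb C^M\otimes\bar\psi$. In particular, $\mathbb C^M\otimes\phi$ contains a nonzero invariant subspace only if $\phi\propto\bar\psi$.*
3. *No composition factor of $H/R_\psi$ is isomorphic to a submodule of $H$. Hence a submodule lies in $R_\psi$ if all its composition factors are isomorphic to submodules of $H$.*

*Proof.* The support of a stationary state contains a minimal invariant subspace. Subtract the largest multiple of that subspace's stationary state that preserves positivity. This lowers the rank, so by induction every stationary state is supported in $R_\psi$.

Let $\Pi$ project onto $R_\psi^\perp$. Invariance gives $F_\psi^*(\Pi)\preceq\Pi$, so $\operatorname{Tr}[\Pi F^t_\psi(\omega)]$ is nonincreasing. Its Cesàro means tend to zero, which proves part 1.

For part 2, each minimal invariant subspace is the support of a stationary state, and the strategy marginal of that state must be the pure state $P_{\bar\psi}$.

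For part 3, use the Hilbert–Schmidt norm. By part 1,
$$\sum_{|u|=t}\|\Pi K_u(\psi)\Pi\|_2^2=\operatorname{Tr}[\Pi F_\psi^t(\Pi)]\longrightarrow0 .$$
The corresponding sum therefore tends to zero on every subquotient of $H/R_\psi$. On a submodule $W$, it equals $\dim W$ for all $t$. An isomorphism changes these sums by at most a constant factor. $\square$

The next lemma turns a linear system into a learner. Its solution is a *dark state*, that is, a state which the test never disturbs.

**Lemma 2.3 (Learning by one test).** *Let $N\subseteq H\otimes\mathbb C^d$ be a subspace. Suppose that for each $\psi\in\mathcal S$, the set $\{x:x\otimes\psi\in N\}$ is a line spanned by a unit vector $x_\psi\in\mathbb C^M\otimes\bar\psi$. Then a settling learner with register $H$ solves $\mathcal S$. If $\mathcal S$ is finite, one ancilla qubit suffices.*

*Proof.* Alice measures $\{\Pi_N,I-\Pi_N\}$ and discards Bob's copy. On the second outcome, she resets her register to $I/D$. For a unit target $\psi$, the operator
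$$Q=(I\otimes\langle\psi|)(I-\Pi_N)(I\otimes|\psi\rangle)$$
is positive semidefinite with kernel $\mathbb Cx_\psi$. Let $\gamma$ be its least positive eigenvalue, and put $p_t=\langle x_\psi|F_\psi^t(\omega)|x_\psi\rangle$. The first outcome contributes at least $p_t$ to $p_{t+1}$, and the second contributes at least $\gamma(1-p_t)/D$. Hence
$$1-p_t\le(1-\gamma/D)^t.\tag{2.1}$$

For finite $\mathcal S$, replace the reset by a unitary $U$ with distinct eigenvalues and with no eigenvector orthogonal to any $x_\psi$. Every $x_\psi$ is then cyclic for $U$. One ancilla qubit records the outcome and controls $U$. The line $\mathbb Cx_\psi$ is invariant, and the span of the $K_a(\psi)$ contains $I-Q$ and $UQ$.

Suppose that $W$ is another minimal invariant subspace. It is invariant under the Hermitian matrix $Q$ and does not contain $x_\psi$, so $W\perp x_\psi$. Then $QW=W$, and so $UW=W$. Thus $W^\perp$ is a proper $U$-invariant subspace that contains a cyclic vector, which is impossible. Hence $R_\psi=\mathbb Cx_\psi$, and Lemma 2.2(1) applies. $\square$

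## 3 Warm-Up: A Qubit That No Classical Memory Can Replace

A classical label that serves many targets behaves like a memoryless learner, so it freezes Alice's strategy. We make this precise and then give a family on which one qubit avoids the problem.

### 3.1 Counting classical labels

**Lemma 3.1 (Rigidity at each label).** *Let a learner with classical memory solve $\mathcal S$. There are sets $\mathcal S_1,\dots,\mathcal S_M$ covering $\mathcal S$ such that every Kraus operator $|m'\rangle\langle m|\otimes K$ has the following properties.*

1. *If $\psi\in\mathcal S_m$, then $K(\bar\psi\otimes\psi)$ is a multiple of $\bar\psi$. If this multiple is nonzero, then $\psi\in\mathcal S_{m'}$.*
2. *Suppose that $\mathcal S_m$ is pairwise nonorthogonal, or that $d=2$ and $|\mathcal S_m|\ge5$. Then there is a linear form $\lambda_K$ on $\mathbb C^d$ such that $K=I\otimes\lambda_K$ on $N_m=\operatorname{span}\{\bar\psi\otimes\psi:\psi\in\mathcal S_m\}$.*

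*Proof.* Choose a stationary state for each target $\psi$. It is block diagonal and has a pure strategy marginal, so it equals $\sum_mp_m|m\rangle\langle m|\otimes P_{\bar\psi}$. Put $\psi$ in $\mathcal S_m$ when $p_m>0$. Invariance of the support gives part 1.

For part 2 we follow [1, Lemma 4.1]. The operators $K$ with input label $m$ form an isometry that sends $\bar\psi\otimes\psi$ to $\bar\psi\otimes e_\psi$, for unit $\psi\in\mathcal S_m$. Comparing inner products gives $\langle e_\psi,e_\chi\rangle=\langle\psi,\chi\rangle$ whenever $\langle\psi,\chi\rangle\ne0$. In the first case the Gram matrices agree, so $e_\psi=V\psi$ for a linear map $V$.

In the second case, $\mathcal S_m$ contains three pairwise nonorthogonal targets, and these define an isometry $V$. Any other $\chi\in\mathcal S_m$ is nonorthogonal to two of them, so $V^\dagger e_\chi=\chi$. Since $e_\chi$ is a unit vector, $e_\chi=V\chi$.

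In both cases the forms $\lambda_K$ are the rows of $V$. $\square$

**Lemma 3.2 (Counting).** *Let $\mathcal S$ be finite and pairwise nonorthogonal, and let $\phi\neq0$ be proportional to no $\bar\psi$ with $\psi\in\mathcal S$. Suppose that for any $k\geq 2$ distinct targets, with $k$ fixed, the span of their vectors $\bar\psi\otimes\psi$ contains $\phi\otimes\mathbb C^d$. Then $M_{\rm cl}(\mathcal S)\ge|\mathcal S|/(k-1)$.*

*Proof.* Otherwise some target $\psi$ lies only in sets $\mathcal S_m$ of size at least $k$. For each such $m$, Lemma 3.1 gives $K(\phi\otimes\psi)=\lambda_K(\psi)\phi$, and $\lambda_K(\psi)\ne0$ implies $\psi\in\mathcal S_{m'}$. Hence $\operatorname{span}\{|m\rangle\otimes\phi:\psi\in\mathcal S_m\}$ is invariant. This contradicts Lemma 2.2(2). $\square$

### 3.2 A surface of qutrit targets

**Theorem 3.3 (Unbounded advantage).** *The family*
$$\mathcal S_\infty=\{(1,\ t,\ (t^2+i)s):s,t\in\mathbb R\}$$
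*is solved with one qubit of memory. No learner with finite classical memory solves it.*

*Proof.* **Step 1: the quantum learner.** Write vectors in $\mathbb C^2\otimes\mathbb C^3\otimes\mathbb C^3$ as $X_{abc}$, and define $N$ by
$$X_{0b1}=X_{1b0}\ \ (b=0,1,2),\qquad X_{001}=X_{010},\qquad X_{121}+iX_{020}=X_{112}-iX_{002}.$$
Let $X=x\otimes\psi$ with $\psi\in\mathcal S_\infty$. The first equations say that $x=(1,t)\otimes\phi$ for some $\phi$. The next says that $\phi_1=t\phi_0$. The last becomes
$$(t^2+i)\phi_2=(t^2-i)(t^2+i)s\,\phi_0 .$$
The solutions are exactly the multiples of $(1,t)\otimes\bar\psi$, so Lemma 2.3 applies.

**Step 2: classical memories.** The coordinates of $\bar\psi\otimes\psi$ are the eight linearly independent polynomials
$$1,\quad t,\quad t^2,\quad (t^2\pm i)s,\quad t(t^2\pm i)s,\quad (t^4+1)s^2,$$
where $t$ occurs in both positions $01$ and $10$. For almost every choice of $L$ pairs $(s,t)$, the targets are therefore pairwise nonorthogonal, and any eight of their vectors span the hyperplane $\{Y:Y_{01}=Y_{10}\}$. This hyperplane contains $|2\rangle\otimes\mathbb C^3$. Lemma 3.2 gives $M\ge L/7$ for every $L$. $\square$

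## 4 A Quadratic Advantage for Almost Every Family

The family $\mathcal S_\infty$ was designed so that conjugation has a short formula on it. We now show that quantum memory also helps when there is no such formula.

### 4.1 Overview and main ideas

Call a family of targets $\psi_j=(1,z_{j,1},\dots,z_{j,d-1})$, $1\le j\le L$, *generic* if the $2(d-1)L$ numbers $z_{j,c},\bar z_{j,c}$ are algebraically independent over $\mathbb Q$. A nonzero polynomial in $z,\bar z$ vanishes only on a null set, and there are countably many polynomials with rational coefficients. Thus independent Haar-random targets are almost surely generic.

**Theorem 4.1 (Typical families).** *Let $d\ge3$, and let $\mathcal S$ be a generic family of $L$ targets in $\mathbb C^d$.*

1. **Classical memory.** $L/(d^2-1)\le M_{\rm cl}(\mathcal S)\le L$.
2. **Quantum memory.** *A settling learner with one ancilla qubit and $M\le2\sqrt{(d-1)L}+d$ solves $\mathcal S$.*
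3. **Lower bounds.** *Every learner that solves $\mathcal S$ satisfies*
$$(d-1)L\le s\,d^3M^2.\tag{4.1}$$
*Here one may take $s=1$ if the learner settles, $s=\alpha d$ if it uses an ancilla of dimension $\alpha$, and $s=2dM$ in all cases.*

Since $\alpha M\ge\sqrt{\alpha M^2}$, the least total number of memory and ancilla qubits is $\frac12\log_2L\pm O(\log d)$. A classical memory needs $\log_2L-O(\log d)$ bits even when ancillas are free.

Both quantum bounds reflect the same count. A matrix on an $M$-dimensional memory has $M^2$ entries. The construction uses a constant fraction of them to store the targets, and the lower bound shows that the targets must be stored there.

### 4.2 Interpolation in the amplitudes

*Proof of parts 1 and 2.* **Step 1: classical memory.** By genericity, the targets are pairwise nonorthogonal and any $d^2$ of the vectors $\bar\psi\otimes\psi$ form a basis. Apply Lemma 3.2 with $k=d^2$ and $\phi=|1\rangle$. The upper bound is that of [1].

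**Step 2: interpolation.** Put $p=\lceil\sqrt{(d-1)L}\,\rceil$ and $q=\lceil\sqrt{L/(d-1)}\,\rceil$, so that $pq\ge L$. By genericity, the monomials $z_1^az_2^b$ with $0\le a<p$ and $0\le b<q$ have an evaluation matrix of rank $L$ on the targets. This is where we use $d\ge3$. Hence there are polynomials
$$f_c=\sum_{a<p,\ b<q}f_{c,a,b}\,z_1^az_2^b\qquad(1\le c<d)$$
with $f_c(z_{j,1},z_{j,2})=\bar z_{j,c}$ for every $j$.

**Step 3: the linear system.** Name the coordinates of a memory vector $\xi_a$, for $0\le a<p$, and $\eta_{c,b}$, for $1\le c<d$ and $0\le b<q$. Then
$$M=p+(d-1)q\le2\sqrt{(d-1)L}+d.$$
Let $\phi$ denote a strategy vector and $\chi$ a vector on Bob's system. With the convention $\eta_{c,q}=0$, consider the equations
$$\chi_0\xi_{a+1}=\chi_1\xi_a\quad(a<p-1),\qquad \chi_0\eta_{c,b}=\chi_2\eta_{c,b+1}+\chi_0\sum_af_{c,a,b}\,\xi_a,\tag{4.2}$$
$$\xi_0\phi_c=\eta_{c,0}\phi_0.\tag{4.3}$$
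Each equation in (4.2) is a linear functional on the memory tensored with Bob's system. Each equation in (4.3) is a linear functional on $H$. Tensor each functional with the identity on the missing factor, and let $N\subseteq H\otimes\mathbb C^d$ be the common kernel.

**Step 4: the unique solution.** For $\chi=\psi_j$, the system (4.2) is Horner's rule. Its solutions form a line, spanned by a vector $m_j$ with $\xi_a=z_{j,1}^a$ and $\eta_{c,0}=f_c(z_{j,1},z_{j,2})=\bar z_{j,c}$.

Thus $x\otimes\psi_j$ satisfies (4.2) exactly when $x=m_j\otimes\phi$ for some $\phi$. Equation (4.3) then says that $\phi\propto\bar\psi_j$. Lemma 2.3 completes the proof. $\square$

### 4.3 The transcendence bound

*Proof of part 3.* We will choose $s$ linear combinations $\widetilde K_1,\dots,\widetilde K_s$ of the Kraus operators. Each has $D\cdot dD=d^3M^2$ entries. Let $E\subset\mathbb C$ be the algebraic closure of the field generated by these entries and all the $z_{j,c}$.

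It suffices to show that every $\bar z_{j,c}$ lies in $E$. Indeed, these $(d-1)L$ numbers are algebraically independent over $\mathbb Q(z_{j,c}:j,c)$, whereas $E$ has transcendence degree at most $s\,d^3M^2$ over that field.

**Step 1: a criterion.** Suppose that the $\widetilde K_l(\psi_j)$ have the same invariant subspaces as the $K_a(\psi_j)$. Let $\tau$ be a field automorphism of $\mathbb C$ that fixes $E$. Applied entrywise, it fixes each $\widetilde K_l(\psi_j)$. It therefore sends $R_{\psi_j}$ to a nonzero invariant subspace of $\mathbb C^M\otimes\tau(\bar\psi_j)$.

By Lemma 2.2(2), $\tau(\bar\psi_j)$ is proportional to $\bar\psi_j$. Both have first coordinate $1$, so they are equal. A number fixed by every such $\tau$ lies in $E$.

Taking all $\alpha d$ Kraus operators proves the case $s=\alpha d$.

**Step 2: arbitrary learners.** A subspace $W$ fails to be invariant exactly when $y^\top K_a(\psi_j)x\ne0$ for some $a$, some $x\in W$, and some $y$ with $y^\top W=0$. Up to scaling, the pairs $(x,y)$ for which some $y^\top K_a(\psi_j)x$ is nonzero form a variety of dimension at most $2D-2$.

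For each such pair, the conditions $y^\top\widetilde K_l(\psi_j)x=0$, for $l\le s$, have codimension $s$ in the space of coefficients of $(\widetilde K_1,\dots,\widetilde K_s)$. If $s=2D$, the choices that satisfy these conditions for some pair and some $j$ therefore have positive codimension. Any other choice meets the criterion of Step 1. This proves the case $s=2dM$.

**Step 3: settling learners.** Fix a unit target $\psi$. A pure stationary state spans an invariant line, on which $K_a(\psi)$ acts by a scalar $e_a$, with $\sum_a|e_a|^2=1$. Let
$$X=\{y:K_a(\psi)y=e_ay\text{ for all }a\}\ne0.$$
Every line in $X$ is invariant, so $X\subseteq\mathbb C^M\otimes\bar\psi$.

For $\beta\in\mathbb C^r$, the matrix $A_\beta=\sum_a\beta_a(K_a(\psi)-e_aI)$ vanishes on $X$. Trace preservation gives
$$\sum_a\|K_a(\psi)y-e_ay\|^2=-2\operatorname{Re}\langle y,A_{\bar e}\,y\rangle,$$
so $\ker A_{\bar e}=X$. Hence $\ker A_\beta=X$ on a nonempty Zariski-open set of $\beta$.

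Choose one $\beta$ that works for all targets, and put $\widetilde K_1=\sum_a\beta_aK_a$. For each $j$, the space $X$ is an eigenspace of $\widetilde K_1(\psi_j)$, which is a matrix over the algebraically closed field $E$. It thus contains a nonzero vector $m\otimes\bar\psi_j$ with entries in $E$. Taking ratios of entries gives $\bar z_{j,c}\in E$. $\square$

**Remark 4.2 (Scope of the result).** For large $L$ the register has dimension less than $L$, so no measurement of it can identify the target with certainty. Alice converges to the exact best response nonetheless. The saving concerns memory only: the rate (2.1) depends on the conditioning of the interpolation, and we do not claim a convergence time polynomial in $L$.

## 5 The Exact Limit for Qubit Targets

### 5.1 Overview and main ideas

Call a qubit family *concyclic* if it lies on a circle of the Bloch sphere. Equivalently, its vectors $\bar\psi\otimes\psi$ do not span $\mathbb C^2\otimes\mathbb C^2$. Such families need no memory. A circle has the form $\{\psi:\psi^\dagger A\psi=0\}$ with $A$ Hermitian and invertible, and Lemma 2.3 applies to the kernel of $\phi\otimes\psi\mapsto\phi^\top A\psi$.

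We use two results from the literature.

**Rational harmonic equations** (Khavinson and Neumann [18, Theorem 1]). If $f$ is a rational function of degree $n\ge2$, then $\bar z=f(z)$ has at most $5n-5$ solutions in $\mathbb C$.

**Lengths of matrix algebras.** Let $\ell(D)$ be the least integer $\ell\ge D$ such that, for every set of complex $D\times D$ matrices, the words of length at most $\ell$ span the unital algebra that the set generates. Shitov [19, Theorem 3] gives $\ell(D)\le2D\log_2D+4D$. The preprint [20] proves a bound $O(D)$ for sets that generate the full matrix algebra. By block triangularization [19, Lemma 4], this gives $\ell(D)=O(D)$.

**Theorem 5.1 (Qubit targets).** *Let $\mathcal S$ be a non-concyclic family of $L$ qubit targets.*

1. **Classical memory.** $L/8\le M_{\rm cl}(\mathcal S)\le L$.
2. **Quantum memory.** *Every learner that solves $\mathcal S$ satisfies $L\le5D\,\ell(D)$, where $D=2M$. Hence $M_{\rm q}(\mathcal S)=\Omega(\sqrt L)$.*
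3. **Tightness.** *For every $n\ge3$, some non-concyclic family of $n^2$ qubit targets has $M_{\rm q}\le2n$.*

Thus $M_{\rm cl}=O(M_{\rm q}^2)$ for every finite qubit family, and the exponent $2$ is attained. Part 2 makes no assumption about ancillas or settling.

### 5.2 A grid learned by dephasing

The memory has two groups of $n$ basis states. Each basis state leaves its own imprint on Bob's copy, which is then discarded. A superposition of two basis states survives only if their imprints agree, and we arrange for each of the $n^2$ cross pairs to agree at exactly one target.

*Proof of part 3.* **Step 1: the targets.** Choose distinct $\omega_1,\dots,\omega_n$ on the unit circle. Choose $\zeta_1,\dots,\zeta_n$ with distinct moduli on the circle $|1+\zeta|=\sqrt2$. The targets
$$\psi_{jk}=(1,\ \omega_j\zeta_k)$$
are distinct. Those with $k=1$ determine a circle that misses those with $k=2$, so the family is not concyclic.

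**Step 2: the imprints.** Define
$$A_j=\frac1{\sqrt2}\begin{pmatrix}1&\bar\omega_j\\ \omega_j&-1\end{pmatrix},\qquad B_k=\frac1{\sqrt2}\begin{pmatrix}1+\zeta_k&0\\0&\zeta_k^{-1}-1\end{pmatrix}.$$
These matrices are unitary. For $B_k$, this follows from the parallelogram law, which gives $|1-\zeta_k|^2=2|\zeta_k|^2$. Moreover,
$$A_j\psi_{jk}=\tfrac1{\sqrt2}\bigl(1+\zeta_k,\ \omega_j(1-\zeta_k)\bigr)=B_k\psi_{jk}.$$
Since $A_j\ne B_k$, the kernel of $A_j-B_k$ is exactly $\mathbb C\psi_{jk}$. The differences $A_j-A_{j'}$ and $B_k-B_{k'}$ are invertible for distinct indices. Hence the displayed equality is the only coincidence among the $2n$ images of $\psi_{jk}$.

**Step 3: the learner.** Let $u_1,\dots,u_n,v_1,\dots,v_n$ be the memory basis. Let $T\subset H$ consist of the vectors $\sum_ju_j\otimes a_j+\sum_kv_k\otimes b_k$, with $a_j,b_k\in\mathbb C^2$, such that
$$\sum_ja_j=\sum_kb_k,\qquad\sum_j\omega_j\,a_{j,1}=\sum_k\bar\zeta_k\,b_{k,0}.$$
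In each round, Alice applies $A_j$ or $B_k$ to Bob's copy, controlled coherently on the memory being $u_j$ or $v_k$, and discards the copy. She then measures whether her register lies in $T$. If it does not, she resets it to $I/D$.

**Step 4: convergence.** Fix the target $\psi_{jk}$. The first stage has two diagonal Kraus operators $E_0,E_1$, whose pairs of eigenvalues are the normalized imprints. By Step 2, their joint eigenspaces are $\operatorname{span}\{u_j,v_k\}\otimes\mathbb C^2$ and the spaces $w\otimes\mathbb C^2$ for the other basis vectors $w$.

The latter spaces meet $T$ only in $0$. The former meets $T$ in the line spanned by
$$x=(u_j+v_k)\otimes(1,\ \bar\omega_j\bar\zeta_k)=(u_j+v_k)\otimes\bar\psi_{jk}.$$
This line is invariant.

Let $W$ be any minimal invariant subspace. Then $W\ne H$, so no reset can occur from $W$. Hence $E_cW\subseteq T$, and therefore $E_cW\subseteq W$, for $c=0,1$. So $W$ contains a joint eigenvector of $E_0$ and $E_1$. One of its eigenvalues is nonzero, so it lies in $T$ and is a multiple of $x$. Thus $R_{\psi_{jk}}=\mathbb Cx$, and Lemma 2.2(1) applies. $\square$

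### 5.3 The classical lower bound

The grid has many concyclic subfamilies, so Lemma 3.2 is too weak for it. We refine the count by following the transitions between labels.

*Proof of part 1.* Suppose that $L>8M$, and use the notation of Lemma 3.1.

**Step 1: the transition graph.** Call $m$ *rich* if $|\mathcal S_m|\ge5$, and *poor* otherwise. Draw an edge $m\to m'$ if $m$ is rich and some Kraus operator $|m'\rangle\langle m|\otimes K$ has $\lambda_K\ne0$. A target *blocks* this edge if all these forms vanish on it. At most one target blocks each edge. If $\psi\in\mathcal S_m$ does not block $m\to m'$, then $\psi\in\mathcal S_{m'}$.

A *sink class* is a strongly connected component with no outgoing edge. Choose a root in each sink class. Select a forest that leads every label to a root, and a tree from each root that spans its class. This selects at most $2M$ edges.

**Step 2: three targets share a class.** Discard the at most $2M$ targets that block a selected edge, and the at most $4M$ targets that belong to poor labels. Each remaining target belongs to every label of some sink class, and those labels must be rich. More than $2M$ targets remain, so three of them share a sink class $C$.

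Three distinct points of a sphere are not collinear, so their vectors $\bar\psi\otimes\psi$ are independent. Hence $N=\bigcap_{m\in C}N_m$ has dimension at least $3$.

**Step 3: the contradiction.** For any target $\psi$, there is a nonzero $\phi$ with $\phi\otimes\psi\in N$. For every such $\phi$, the space $\operatorname{span}\{|m\rangle\otimes\phi:m\in C\}$ is invariant, so $\phi\propto\bar\psi$ by Lemma 2.2(2).

Thus $N$ contains $\bar\psi\otimes\psi$ for every target. Since $\mathcal S$ is not concyclic, $N=\mathbb C^2\otimes\mathbb C^2$. But then every $\phi$ is proportional to $\bar\psi$, which is absurd. $\square$

### 5.4 From convergence to polynomial equations

We construct a polynomial vector of degree at most $D\ell(D)$ that is recurrent for all but a few inputs. Either the targets are then roots of a nonzero polynomial, or they solve a rational harmonic equation.

*Proof of part 2.* Write $\ell=\ell(D)$. After a real rotation, every target has the form $(1,z_j)$. Write $K_u(z)$, $H_z$, and $R_z$ for the words, the module, and the recurrent subspace at the input $(1,z)$. The entries of $K_u(z)$ have degree at most $|u|$. Normalizing the input multiplies all $K_a(z)$ by one scalar, so Lemma 2.2(3) holds at every $z\in\mathbb C$.

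**Step 1: a family of submodules.** Let $\mathbb F=\mathbb C(z)$. Choose a simple submodule of $\mathbb F^D$, and let $\mathcal I$ be the sum of all submodules isomorphic to it.

The module $\mathcal I\cap\mathbb C[z]^D$ is a direct summand of $\mathbb C[z]^D$. It therefore has a polynomial basis that extends to a basis of $\mathbb C[z]^D$. Evaluating this basis gives a submodule $I_z\subseteq H_z$ of constant dimension for every $z\in\mathbb C$. The trace
$$\tau_u(z)=\operatorname{Tr}\bigl[K_u(z)|_{I_z}\bigr]$$
is a polynomial. Its degree is at most $|u|$, since the eigenvalues of $K_u(z)$ are $O(|z|^{|u|})$ as $z\to\infty$.

Over the algebraic closure $\overline{\mathbb F}$, the module $\mathcal I$ is semisimple and its simple types are Galois conjugate. Say that there are $e$ types, each of dimension $k$, so that $ek\le D$. Since $\operatorname{Hom}$ commutes with field extension, $\mathcal I\otimes\overline{\mathbb F}$ contains every submodule of these types.

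Call $z_0\in\mathbb C$ *ordinary* if it is transcendental over the field generated by the coefficients of the $K_a$ and of the chosen basis. There is then an isomorphism $\overline{\mathbb F}\to\mathbb C$ that fixes these coefficients and sends $z$ to $z_0$. So the description in the previous paragraph also holds for $I_{z_0}\subseteq H_{z_0}$. Ordinary points are dense. Fix one, and call it $z_0$.

**Step 2: a vector of low degree.** None of the $e$ types occurs in $R_{z_0}/I_{z_0}$, because $R_{z_0}$ is semisimple. None occurs in $H_{z_0}/R_{z_0}$, by Lemma 2.2(3). By Wedderburn's theorem, some element of the algebra acts as the identity on these types and as zero on all other composition factors. Write this element as $A(z_0)$, where
$$A(z)=\sum_{|u|\le\ell}c_uK_u(z),\qquad c_u\in\mathbb C.$$

Let $\chi(z,\lambda)$ be the characteristic polynomial of $A(z)$ on $\mathbb F^D/\mathcal I$, and let $h<D$ be its degree in $\lambda$. By the growth of eigenvalues, its coefficient of $\lambda^{h-i}$ is a polynomial of degree at most $i\ell$. Hence $B(z)=\chi(z,A(z))$ has degree at most $D\ell$. By Cayley–Hamilton, its columns lie in $\mathcal I$.

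The matrix $B(z_0)=A(z_0)^h$ is the identity on $I_{z_0}$, so $B\ne0$. Divide a nonzero column of $B$ by the greatest common divisor of its entries. This gives a polynomial vector $x$ with
$$\deg x\le D\ell,\qquad 0\ne x(z)\in I_z\quad\text{for all }z\in\mathbb C.\tag{5.1}$$

**Step 3: $I_w\subseteq R_w$ for all but $2D\ell$ points $w$.** Consider the matrix $(\tau_{uv}(z))_{u,v}$, indexed by words. It is a trace form, so its rank is the sum of the squared dimensions of the distinct composition factors of $I_z$. At $z_0$ this rank is $ek^2$. We can therefore choose $ek^2$ words of length at most $\ell$ whose principal minor $\Delta(z)$ is a nonzero polynomial. Its degree is at most $2\ell ek^2$.

Suppose that $I_w\not\subseteq R_w$. Take ordinary points that converge to $w$, and at each of them split $I_z$ into simple summands. Along a subsequence, each summand converges in the Grassmannian, and the partition of the summands into types is constant.

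The limits are $k$-dimensional submodules of $H_w$. Their characters add up to that of $I_w$, and limits of the same type have the same character. Characters determine composition factors. Hence every composition factor of $I_w$ occurs in one of $e$ submodules $J_1,\dots,J_e\subseteq H_w$ of dimension $k$.

If all the $J_i$ were simple, Lemma 2.2(3) would give $I_w\subseteq R_w$. So one of them is reducible. Then $k\ge2$, and the trace form at $w$ has rank at most
$$(e-1)k^2+(k-1)^2+1\le ek^2-k.$$
Thus $\Delta$ vanishes at $w$ to order at least $k$. There are at most $2\ell ek\le2D\ell$ such points.

**Step 4: counting the targets.** Expand
$$K_u(z)x(z)=\sum_m|m\rangle\otimes y_{u,m}(z),\qquad y_{u,m}\in\mathbb C[z]^2.$$
The vectors $K_ux$ with $|u|<D$ span the $\mathbb F$-submodule generated by $x$. For these words, $\deg y_{u,m}\le D\ell+D$.

Suppose first that two of these vectors $y_{u,m}$ have a determinant that is not identically zero. By Lemma 2.2(2), the determinant vanishes at every target with $I_{z_j}\subseteq R_{z_j}$. Step 3 gives
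$$L\le2D\ell+2(D\ell+D)\le5D\ell.$$

Otherwise, all the $y_{u,m}$, for words of every length, are multiples of one pair $(q,p)$ of coprime polynomials. By (5.1), their degrees are at most $D\ell$. For every target, the nonzero submodule generated by $x(z_j)$ lies in $\mathbb C^M\otimes(q(z_j),p(z_j))$. Lemma 2.2(2) gives
$$\bar z_j=p(z_j)/q(z_j)\qquad\text{for all }j.$$

If $p/q$ had degree at most one, then $q(z)\bar z-p(z)=0$ would be a nontrivial linear relation among the coordinates $1,z,\bar z,z\bar z$ of $\bar\psi\otimes\psi$. This would make $\mathcal S$ concyclic. So the degree is at least two, and the Khavinson–Neumann theorem gives $L\le5D\ell-5$. $\square$

## 6 Conclusion and Future Directions

Reaching equilibrium can take less memory than recognizing the game. On typical families in dimension at least three, a quantum memory saves half of the bits that a classical memory needs. For qubit targets this is the largest possible saving, and for qutrit targets the saving can be unbounded. Two quantitative questions remain open.

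**Mixed limits with free ancillas.** If a learner neither settles nor pays for its ancilla, Theorem 4.1 places the optimal memory dimension between $L^{1/3}$ and $L^{1/2}$, up to constants. A learner that beats $\sqrt L$ would need a growing number of Kraus operators and, on most targets, no pure stationary state. We do not know whether one exists.

**Typical qubit families.** The grid has $n^2$ targets but only $O(n)$ free parameters. For $L$ random qubit targets, Theorem 5.1 leaves the quantum memory dimension between $\sqrt L$ and $L$. A linear lower bound would show that the typical advantage begins exactly at dimension three.
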